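# A Short Proof of the Limit Theorem for the Weighted Particle Filter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kouritzin proved a strong law of large numbers, an exact $L^2$-rate and a quenched central limit theorem for the discrete-time weighted particle filter, at a fixed time and for observation noise with a strictly positive, bounded density. We give a short proof under the same hypotheses, valid for every observation path. One Taylor expansion yields both the central limit theorem and an almost sure rate for each test function, and lower Riemann sums then yield weak convergence. Apart from basic integration theory, only Lévy's continuity theorem is used. When the observation variability function is finite, we also determine when the mean square error, averaged over observations under the reference measure, is finite. This shortens Kouritzin's example of failure and repairs one step in it.

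*Key words:* Weighted Particle Filter, Importance Sampling, Law of Large Numbers, Central Limit Theorem

*2020 MSC:* primary 60B10; secondary 60G35, 65C05

## 1 Introduction

In a filtering problem, a Markov chain $X$ has to be estimated from noisy measurements $Y_n=h(X_{n-1})+V_n$. Throughout, $X$ has initial law $\pi_0$ and transition kernel $K$ on a separable metric space $E$, and $h:E\to\mathbb R^d$ is measurable. The noise variables $V_n$ are i.i.d., independent of $X$, and have a *strictly positive, bounded* density $g$.

It is customary to work under a reference probability $Q$, for which $X$ keeps its law while the $Y_n$ are i.i.d. with density $g$ and independent of $X$. The unnormalized filter is

$$\sigma_n(f)=E^Q[L_nf(X_n)\mid Y_1,\dots,Y_n],\qquad L_n=\prod_{j=1}^n\alpha_j(X_{j-1}),\qquad \alpha_j(x)=\frac{g(Y_j-h(x))}{g(Y_j)}.\tag{1}$$

By Bayes' rule, $\sigma_n/\sigma_n(1)$ is the conditional law of $X_n$ in the original model. The weighted particle filter $\sigma_n^N$ estimates (1) by averaging over $N$ independent copies of $X$. The main theorem of Kouritzin [9, Theorem 5] says that, given the observations, $\sigma_n^N$ converges weakly to $\sigma_n$ almost surely, with an exact mean square error and Gaussian fluctuations. This is the theorem we reprove, as Theorem 2 below.

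The proof in [9] writes the error of a particle as a martingale in time and computes its variance increment by increment. It then invokes the classical strong law, the classical central limit theorem, and a countable convergence-determining class from Blount and Kouritzin [2]. The martingale is known to be avoidable. Without resampling, the filter is importance sampling, in the sense of Geweke [5], on the space of paths, and Chopin [3, Section 3.1] obtains the central limit theorem for the normalized filter in this way. The shortest earlier route we know combines this observation with the two classical limit theorems and the argument of Varadarajan [11] for empirical measures. In the version of Dudley [4, Theorem 11.4.1], that argument passes to a totally bounded metric, uses separability of the bounded Lipschitz functions in the uniform norm, and then uses the fact that these functions determine weak convergence.

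These quoted results contain the difficulty: at $n=0$, the theorem already includes Varadarajan's theorem and the central limit theorem for bounded variables. We keep the importance sampling viewpoint but quote none of them. Since the weights are bounded, the expansion that proves the central limit theorem also holds at real arguments, where it proves the strong law. Weak convergence then follows from its definition and Fatou's lemma, with no change of metric, separable function space or portmanteau theorem.

The individual devices are classical, and the simplification lies in their combination. The expansion goes back to Laplace and the use of exponential moments to Bernstein. Approximation by step functions is familiar from Weyl [12], and a related criterion for weak convergence by small sets is in Billingsley [1, Section 2]. Pippenger [10] proves the central limit theorem and the *weak* law together by a different argument.

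## 2 Notation and the Unnormalized Filter

Write $B(E)$ and $\overline C(E)$ for the bounded measurable and the bounded continuous real functions on $E$, and $|f|_\infty$ for the supremum norm. For finite measures, $\eta_N\Rightarrow\eta$ means that $\eta_N(f)\to\eta(f)$ for every $f\in\overline C(E)$.

Let $\mu_n$ be the law of $(X_0,\dots,X_n)$. The weight of a path $\mathbf x=(x_0,\dots,x_n)$ is $\ell_n(\mathbf x)=\prod_{j=1}^n\alpha_j(x_{j-1})$. For every observation path,

$$0<\ell_n(\mathbf x)\le\prod_{j=1}^n\frac{|g|_\infty}{g(Y_j)}<\infty .\tag{2}$$

As $X$ and $Y$ are independent under $Q$, Fubini's theorem shows that

$$\sigma_n(f)=\int\ell_n(\mathbf x)f(x_n)\,\mu_n(d\mathbf x)\tag{3}$$

is a version of (1). We use this version, which is a finite measure for every observation path. The variance of the integrand is

$$\gamma_n^W(f)=\int\big(\ell_n(\mathbf x)f(x_n)-\sigma_n(f)\big)^2\mu_n(d\mathbf x).\tag{4}$$

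The proof of Theorem 2 needs only (2)–(4). The following lemma serves to check that (4) is the constant appearing in [9]. Put $A_jf=\alpha_jKf$ and $A_j^{(2)}f=\alpha_j^2Kf$, where $Kf(x)=\int f(z)K(x,dz)$. Let $A_{i,n}=A_i\cdots A_n$ and $A^{(2)}_{i,n}=A^{(2)}_i\cdots A^{(2)}_n$, an empty product being the identity.

**Lemma 1** *For every observation path and $f\in B(E)$, we have $\sigma_n(f)=\pi_0(A_{1,n}f)$ and*

$$\begin{aligned}\gamma_n^W(f)&=\pi_0\big(A^{(2)}_{1,n}(f^2)\big)-\sigma_n(f)^2\\&=\pi_0\big((A_{1,n}f)^2\big)-\sigma_n(f)^2+\sum_{l=1}^n\pi_0A^{(2)}_{1,l-1}\Big[A_l^{(2)}\big((A_{l+1,n}f)^2\big)-(A_{l,n}f)^2\Big].\end{aligned}\tag{5}$$

**Remark 1** *The second line of (5) is formula (30) of [9].*

**Proof.** Integrating out $x_n,\dots,x_1$ in (3), in this order, gives $\pi_0(A_{1,n}f)$. Doing the same with the squared integrand gives the first line of (5). Now set $u_l=\pi_0A^{(2)}_{1,l}\big((A_{l+1,n}f)^2\big)$. The first line is $u_n-\sigma_n(f)^2$, and the second is $u_0-\sigma_n(f)^2+\sum_{l=1}^n(u_l-u_{l-1})$. $\square$

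## 3 The Weighted Particle System

Let $\mathfrak X^1,\mathfrak X^2,\dots$ be copies of $X$ such that $Y,\mathfrak X^1,\mathfrak X^2,\dots$ are independent under $Q$. The weighted particle filter is

$$\sigma_n^N(f)=\frac1N\sum_{k=1}^NL_n^kf(\mathfrak X_n^k),\qquad L_n^k=\ell_n(\mathfrak X_0^k,\dots,\mathfrak X_n^k).$$

By independence, conditioning on $Y$ freezes the observations and leaves the law of the particles unchanged. This defines the conditional probability $Q^Y$, with expectation $E^Y$, for every observation path.

We use Lévy's continuity theorem [4, Section 9.8] in the following form: real random variables $Z_N$ converge in law to $Z$ if $Ee^{itZ_N}\to Ee^{itZ}$ for all real $t$.

**Theorem 2** *In the setting of Section 1, the following hold for every $n\ge0$ and every observation path.*

**SLLN** $\ \sigma_n^N\Rightarrow\sigma_n$ *as $N\to\infty$, a.s. $[Q^Y]$.*

**$L^2$-rate** $\ E^Y|\sigma_n^N(f)-\sigma_n(f)|^2=\gamma_n^W(f)/N$ *for all $f\in B(E)$ and $N\ge1$.*

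**CLT** *For all $f\in B(E)$, the $Q^Y$-law of $\sqrt N(\sigma_n^N(f)-\sigma_n(f))$ converges weakly to the centered normal law with variance $\gamma_n^W(f)$, understood as $\delta_0$ when this variance is zero.*

**Proof.** Fix $f\in B(E)$ and write $\gamma=\gamma_n^W(f)$. By (2)–(4), the variables $\xi_k=L_n^kf(\mathfrak X_n^k)-\sigma_n(f)$ are i.i.d. and bounded under $Q^Y$, with mean $0$ and variance $\gamma$. Hence

$$Z_N=\sqrt N\big(\sigma_n^N(f)-\sigma_n(f)\big)=\frac{\xi_1+\dots+\xi_N}{\sqrt N}$$

satisfies $E^YZ_N^2=\gamma$, which is the $L^2$-rate. Since $\xi_1$ is bounded, Taylor's formula gives, for each fixed $z\in\mathbb C$,

$$E^Ye^{zZ_N}=\Big(E^Ye^{z\xi_1/\sqrt N}\Big)^N=\Big(1+\frac{\gamma z^2}{2N}+O(N^{-3/2})\Big)^N\longrightarrow e^{\gamma z^2/2}.\tag{6}$$

Taking $z=it$ proves the CLT. Taking $z=\pm1$ shows that $\sup_NE^Ye^{|Z_N|}<\infty$, so the series $\sum_NN^{-2}e^{|Z_N|}$ has finite mean and converges almost surely. Its terms are then eventually at most $1$, that is,

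$$|\sigma_n^N(f)-\sigma_n(f)|\le\frac{2\log N}{\sqrt N}\quad\text{for all large }N,\ \text{ a.s. }[Q^Y].\tag{7}$$

It remains to find one null set that serves for all continuous $f$. For each $m\ge1$, partition $E$ into countably many nonempty Borel cells of diameter at most $1/m$, by making a countable cover by small balls disjoint. By (7), outside a single null set, $\sigma_n^N(B)\to\sigma_n(B)$ for $B=E$ and for every cell $B$ of every partition. Fix an outcome outside this null set.

Let $0\le f\in\overline C(E)$, and let $f_m$ equal $\inf_Bf$ on each cell $B$ of the $m$th partition. Then $0\le f_m\le f$, and $f_m\to f$ pointwise by continuity. Fatou's lemma for the sum over these cells gives

$$\liminf_N\sigma_n^N(f)\ \ge\ \liminf_N\sum_B\big(\inf_Bf\big)\,\sigma_n^N(B)\ \ge\ \sum_B\big(\inf_Bf\big)\,\sigma_n(B)=\sigma_n(f_m).$$

Letting $m\to\infty$, bounded convergence yields $\liminf_N\sigma_n^N(f)\ge\sigma_n(f)$. For arbitrary $f\in\overline C(E)$, apply this to $|f|_\infty+f$ and to $|f|_\infty-f$. Since $\sigma_n^N(E)\to\sigma_n(E)$, we obtain $\sigma_n^N(f)\to\sigma_n(f)$. $\square$

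**Remark 2** *Theorem 2 contains [9, Theorem 5], which is stated for complete separable $E$, almost every observation path and non-negative $f\in\overline C(E)$.*

**Remark 3** *The companion result [9, Theorem 6] applies the theorems of Donsker, Strassen and Cramér to the same bounded i.i.d. sequence $(\xi_k)$, and we claim no simplification of those theorems. Its two functional statements should be read with $\gamma_n^W(f)>0$, with interpolation coefficient $Nt-\lfloor Nt\rfloor$, and, for Strassen's law, with normalization $\sqrt{2N\gamma_n^W(f)\log\log N}$.*

## 4 Failure of the Weighted Particle Filter

The bound (2) depends on the observations, so the mean square error may become infinite when they are averaged out under $Q$. As in [9], define the observation co-variability and variability functions by

$$\lambda(x,x')=E^Q[\alpha_1(x)\alpha_1(x')],\qquad\overline\lambda(x)=\lambda(x,x).$$

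The next criterion is the Hilbert space form of the fact that a random variable has finite variance exactly when it has a finite second moment. González, Elvira and Míguez [6] give a related criterion for uniform error bounds in Bayesian importance sampling.

**Proposition 3** *Suppose $\overline\lambda(x)<\infty$ for all $x\in E$. Let $f\in B(E)$ and $n,N\ge1$. Then $E^Q|\sigma_n^N(f)-\sigma_n(f)|^2$ is finite if and only if*

$$J_n(f)=\int f(x_n)^2\prod_{j=1}^n\overline\lambda(x_{j-1})\,\mu_n(d\mathbf x)<\infty .$$

**Proof.** For a fixed path $\mathbf x$, regard $F_{\mathbf x}=\ell_n(\mathbf x)f(x_n)$ as a function of $Y$, and let $\|\cdot\|$ be the norm of $L^2(Q)$. Since the $Y_j$ are i.i.d., $\|F_{\mathbf x}\|^2$ is the integrand of $J_n(f)$, which is finite for each $\mathbf x$. By Theorem 2, (4) and Tonelli's theorem,

$$N\,E^Q|\sigma_n^N(f)-\sigma_n(f)|^2=E^Q\gamma_n^W(f)=\int\|F_{\mathbf x}-\sigma_n(f)\|^2\,\mu_n(d\mathbf x).\tag{8}$$

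A variance is at most the second moment, so (8) is at most $J_n(f)$. Conversely, if (8) is finite, then $\|F_{\mathbf x}-\sigma_n(f)\|<\infty$ for some $\mathbf x$, and so $\|\sigma_n(f)\|<\infty$. Therefore $J_n(f)\le2E^Q\gamma_n^W(f)+2\|\sigma_n(f)\|^2<\infty$. $\square$

This settles [9, Example 3] without computing any iterated kernels.

**Example 1** Let $E=\mathbb R$, $h(x)=x$ and $K(x,dz)=\pi^{-1/2}e^{-(z-x)^2}dz$. Let $g$ be the standard normal density and let $\pi_0$ be arbitrary. Then $\alpha_j(x)=e^{xY_j-x^2/2}$, so

$$\lambda(x,x')=e^{xx'},\qquad\overline\lambda(x)K(x,dz)=\pi^{-1/2}e^{2xz-z^2}dz .$$

For $n\ge3$, write $J_n(f)$ as an integral against $\pi_0(dx_0)\,dx_1\cdots dx_n$. The variables $x_1,x_2$ enter only through the factor

$$\exp\big(2x_0x_1-(x_1-x_2)^2+2x_2x_3\big).\tag{9}$$

The exponent is affine along every line parallel to $(1,1)$ in the $(x_1,x_2)$-plane. The exponential of an affine function has infinite integral over $\mathbb R$, so (9) has infinite integral over the plane for all $x_0,x_3$. The remaining factors, other than $f(x_n)^2$, are strictly positive. By Proposition 3,

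$$E^Q|\sigma_n^N(f)-\sigma_n(f)|^2=\infty\qquad\text{for all }N\ge1,\ n\ge3,$$

whenever $f\in B(E)$ is not zero Lebesgue-almost everywhere. For $f=1$ this already holds at $n=2$, where the integrand is a constant multiple of (9) with $x_3=0$.

**Remark 4** *It is asserted in [9] that $\sigma_3(f)$ itself has finite variance in this example. This fails for $f=1$. If $X'$ is an independent copy of $X$, then (3) gives*

$$E^Q[\sigma_3(1)^2]=E\exp(X_0X_0'+X_1X_1'+X_2X_2').$$

*Given $X_0=x_0$ and $X_0'=x_0'$, this expectation is a positive multiple of the integral over $(x_1,x_2,x_1',x_2')\in\mathbb R^4$ of*

$$\exp\big(x_1x_1'+x_2x_2'-(x_1-x_0)^2-(x_2-x_1)^2-(x_1'-x_0')^2-(x_2'-x_1')^2\big).$$

*The exponent is affine in the direction $(1,1,1,1)$, so the integral is infinite. Formula (31) of [9] therefore subtracts an infinite term when $n=3$ and $f=1$. Proposition 3 avoids this subtraction and confirms that the mean square error is infinite.*

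*The contrast intended in [9] does occur one step earlier. For $\pi_0=\delta_0$,*

$$E^Q[\sigma_2(1)^2]=Ee^{X_1X_1'}=Ee^{X_1^2/4}=2/\sqrt3,$$

*while $\sigma_2^N(1)$ has infinite mean square error under $Q$ for every $N$.*

The example concerns the filter without resampling, which goes back to Handschin and Mayne [8]. We make no claim about resampled filters such as that of Gordon, Salmond and Smith [7].
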